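\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fb}{\mathfrak b}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{One Snapshot Identifies a Nonlinear Parabolic SPDE\\ and Its Noise Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a stochastic partial differential equation (SPDE), driven by a time-dependent Wiener process, from one sample path observed at one time. The equations are semilinear and parabolic on $\R^d$, of any even order, with analytic nonlinearities. The initial state is unknown. It is only required to satisfy a richness condition, which holds almost surely for suitable stationary random fields. We prove that the snapshot determines the drift, the diffusion, the realized Wiener path and the entire past of the solution, up to three elementary changes, if and only if an explicit Lie algebra of dimension at most two vanishes. It vanishes, for example, for the Allen--Cahn and Swift--Hohenberg equations with any polynomial diffusion coefficient. When it does not vanish, it describes which coefficients cannot be recovered. The proof combines a backward estimate for finite differences of solutions with a Laplace inversion of the harmonics generated by the nonlinearity.
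\end{abstract}

\section{Introduction}

Sparse regression methods such as PDE-FIND~\cite{Rudy} and IDENT~\cite{Kang} select the terms of an evolution equation from a dictionary by fitting observed trajectories. This approach was carried over to SPDEs by Mathpati et al.~\cite{Mathpati} and by Cui and He~\cite{CuiHe}. The latter work treats additive and multiplicative noise generated by a Wiener process that depends on time only. All such methods presuppose that the data single out the equation.

He, Zhao and Zhong~\cite{HZZ} asked how much of a deterministic equation can be learned from one solution whose initial state is not under the observer's control. For linear equations with constant coefficients, they showed that two snapshots suffice if enough Fourier modes are present. The stochastic counterpart in~\cite{CuiHe} also concerns linear equations with constant coefficients. It uses expectations at two nearby times, and hence infinitely many sample paths. Nonlinear SPDEs are studied there numerically.

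Results in neighboring areas need other kinds of information. Statistical inference for SPDEs follows a solution over a time interval~\cite{HR,Cialenco}, as does the recent joint recovery of diffusivity and reaction in~\cite{Guo}. Kaltenbacher and Rundell~\cite{KR} recover a deterministic reaction term from final data when the initial state is known. The initial-to-final inverse problem~\cite{AAC} takes the whole solution map as data. Alberti, Sanna and Santacesaria~\cite{ASS} identify a finite-dimensional unknown from one known random input. Bailleul and Diehl~\cite{BD} reconstruct a rough driving signal from increments of the flow of a known equation. We know of no earlier result that recovers the realized noise of a nonlinear SPDE from an observation at a single time.

In this paper the only datum is $u(T,\cdot)$ for one realization. The order of the equation, its nonlinearities, the noise path and the initial state are all unknown, and no finite dictionary is assumed. A special case of our theorem concerns
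\[
du=(\Delta u+u-u^3)\,dt+dW(t),\qquad x\in\R^d .
\]
For rich initial data, the map $(u(0),W|_{[0,T]})\mapsto u(T)$ is injective. Moreover, no inequivalent equation in our class produces the same snapshot from any rich initial state and any noise path.

The result rests on two facts. First, the noise is the same at every point, so distant parts of one snapshot are different experiments performed with the same path. Second, parabolic equations are unstable backward in time, so an incorrect model cannot give all these experiments a bounded past. Thus smoothing, which makes regression difficult~\cite{HZZ,CuiHe}, is here the source of uniqueness. For a transport equation with constant velocity, by comparison, the snapshot is a translate of the unknown initial state and says nothing about the velocity.

Our contributions are the following.
\begin{enumerate}
\item An identifiability theorem for nonlinear parabolic SPDEs from one snapshot of one path, which also recovers the noise and the initial state (Theorem~\ref{thm:main}).
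\item A converse, showing that our algebraic condition is necessary and that every small ambiguity it allows in the coefficients does occur (Theorem~\ref{thm:converse}).
\item Mutual singularity of the one-time laws of inequivalent equations, and consistent recovery from noisy point values of the snapshot (Corollary~\ref{cor:stat}).
\end{enumerate}

Section~\ref{sec:frame} formulates the problem and states the results. Section~\ref{sec:analysis} contains the identifiability analysis. Section~\ref{sec:examples} evaluates the criterion for several equations, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs are given in Appendix~\ref{sec:app}.

\section{Single-Snapshot Identification Framework}\label{sec:frame}

\subsection{Formulation of the problem}

Fix $d\ge1$ and $T>0$. We consider real-valued solutions of
\begin{equation}\label{eq:spde}
du=F(u)\,dt+g(u)\circ dw(t),\qquad F(u)=-\cA u+f(u,\nabla u),\qquad (t,x)\in[0,T]\times\R^d .
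\end{equation}
Here $\cA=p(-i\nabla)$, where $p$ is a real even polynomial of degree $2m\ge2$ with $p(0)=0$, whose leading homogeneous part $p_{2m}$ is positive away from the origin. The functions $f(u,q)$ and $g(u)$ are real analytic on $\R\times\R^d$ and $\R$. We call $(F,g)$ a \emph{model}. The It\^o drift is $F+\frac12gg'$, so the It\^o and Stratonovich conventions give the same class of equations.

We write $Ju=(\partial_x^\alpha u)_{|\alpha|<2m}$. Let $\cX$ be the space of functions on $[0,T]\times\R^d$ whose $x$-derivatives of all orders, including zero, are continuous and bounded. For a function $h(u)$, let $e^{\tau h}$ denote the flow of $\dot u=h(u)$. For a nonlinear differential operator $Z$ and a change $\Phi$ of the dependent variable, set
\[
\Phi^*Z(u)=\frac{Z(\Phi(u))}{\Phi'(u)},\qquad
[h,Z]=\frac{d}{d\tau}\Big|_{\tau=0}(e^{\tau h})^*Z=DZ(u)[h(u)]-h'(u)Z(u).
\]
In particular $[h,g]=hg'-h'g$. The operators in $\cT=\{a\cdot\nabla u:a\in\R^d\}$ are fixed by every $\Phi^*$.

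\begin{definition}\label{def:sol}
A path $w$ is \emph{admissible} if $w(0)=0$, it is H\"older continuous of every order less than $1/2$, and its quadratic variation on each $[0,t]$ along the dyadic partitions of $[0,T]$ equals $t$. A \emph{solution} of \eqref{eq:spde} is a function $u\in\cX$ such that, for every $(t,x)$,
\begin{equation}\label{eq:sol}
u(s,x)=e^{(w(s)-w(t))g}\big(u(t,x)\big)+(s-t)F(u)(t,x)+o(|s-t|),\qquad s\to t.
\end{equation}
\end{definition}

This is the Doss--Sussmann notion of solution~\cite{Doss,Sussmann}, written as a local expansion in the manner of Davie~\cite{Davie}. To see this, cut off $g$ away from the range of $u$, so that its flow is complete. Let $\bar w$ be any smooth function, and put $\varrho=w-\bar w$ and $v=e^{-\varrho g}(u)$. By the group property of the flow, \eqref{eq:sol} is equivalent to the classical equation
\begin{equation}\label{eq:DS}
\partial_tv=(e^{\varrho(t)g})^*F(v)+\bar w'(t)\,g(v).
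\end{equation}
Almost every path of a Wiener process $W$ is admissible. By It\^o's formula, a strong Stratonovich solution with paths in $\cX$ almost surely satisfies \eqref{eq:DS} with $w=W$ and $\bar w=0$. As in~\cite{CuiHe}, we assume that the observed solution exists on $[0,T]$.

\subsection{Rich initial data}

Some condition on the initial state is needed, since a constant solution carries no spatial information. For a trigonometric polynomial $\psi=\sum_\xi\psi_\xi e^{i\xi\cdot x}$ with arbitrary real frequencies, put $\|\psi\|_K=\sum_\xi|\psi_\xi|e^{K|\xi|}$.

\begin{definition}\label{def:rich}
A function $u_0\in C_b^\infty(\R^d)$ is \emph{rich} if there are $c_*\in\R$ and $r,K>0$ with the following property. For every real trigonometric polynomial with $\|\psi\|_K\le2r$, the function $c_*+\psi$ is a locally uniform limit of translates of $u_0$.
\end{definition}

The constants $c_*,r,K$ need not be known. They may be different for the two solutions being compared.

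\begin{example}
Let $Z$ be a centered stationary Gaussian field with continuous paths and an everywhere positive spectral density. Let $P$ be the Poisson kernel, with Fourier multiplier $e^{-|\xi|}$. Then $u_0=c_*+P*\tanh Z$ is almost surely rich.

Indeed, $Z$ is ergodic because its spectral measure has no atoms. Its law has full support in $C(\R^d)$, because its integral against any nonzero compactly supported measure has positive variance. Hence its translates are almost surely dense in $C(\R^d)$. Take $K=1$. If $\|\psi\|_K\le1/2$, then $\psi=P*\psi_1$ with $\psi_1$ continuous and $|\psi_1|\le1/2$. Choose translates of $Z$ converging to $\operatorname{artanh}\psi_1$ and apply dominated convergence.
\end{example}

\subsection{Main results}

For $\sigma\in\{-1,1\}$, $\kappa\in\R$ and $a\in\R^d$, the substitution
\begin{equation}\label{eq:equiv}
\begin{gathered}
\wt g=\sigma g,\qquad \wt F=F+\kappa g+a\cdot\nabla u,\\
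\wt w(t)=\sigma\big(w(t)-\kappa t\big),\qquad \wt u(t,x)=u\big(t,x+(t-T)a\big)
\end{gathered}
\end{equation}
preserves the snapshot at time $T$. The sign $\sigma$ and the Cameron--Martin shift $\kappa$ do not change the trajectory at all. The vector $a$ describes a moving frame. Any further ambiguity is governed by the following space.

\begin{definition}
The \emph{hidden symmetry algebra} $\fs=\fs(F,g)$ is the largest linear space of real analytic functions on $\R$ such that
\begin{equation}\label{eq:s}
[h,g]\in\fs\quad\text{and}\quad[h,F]\in\fs+\R g+\cT\qquad\text{for all }h\in\fs .
\end{equation}
\end{definition}

The largest space exists because \eqref{eq:s} is preserved under sums of spaces, as for controlled invariant subspaces in control theory~\cite{Wonham}. Lemma~\ref{lem:affine} shows that $\fs$ consists of affine functions in a suitable coordinate. It is therefore a Lie algebra of dimension at most two, and it is easy to compute.

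\begin{theorem}[Identifiability from one snapshot]\label{thm:main}
Let $u$ and $\wt u$ be solutions with rich initial data, for models $(F,g)$ and $(\wt F,\wt g)$ and admissible paths $w$ and $\wt w$. Suppose that $u(T,\cdot)=\wt u(T,\cdot)$, and let $\fs=\fs(F,g)$. Then there is $\sigma\in\{-1,1\}$ such that:
\begin{enumerate}
\item[(i)] $\wt g-\sigma g\in\fs$ and $\wt F-F\in\fs+\R g+\cT$. In particular $\wt\cA=\cA$.
\item[(ii)] If $g\notin\fs$, then $\wt w-\sigma w$ is continuously differentiable on $[0,T]$.
\item[(iii)] If $\fs=\{0\}$, then \eqref{eq:equiv} holds for some $\kappa$ and $a$. The relation between the paths is omitted when $g=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:converse}
Let $u$ be a solution with rich initial data for $(F,g)$ and an admissible path $w$. For all sufficiently small $h_1,h_2\in\fs$, the model $(F+h_1,g+h_2)$ has, for some admissible path, a solution $\wt u$ with rich initial data and $\wt u(T,\cdot)=u(T,\cdot)$. If $h_1\neq0$ and $h_2=0$, this solution can be chosen so that $\wt u(t,\cdot)$ is not a translate of $u(t,\cdot)$ for some $t$.
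\end{theorem}

Hence the snapshot determines the model, the path and the solution up to \eqref{eq:equiv} if and only if $\fs=\{0\}$. Both theorems are pathwise. Their probabilistic consequences, proved in Appendix~\ref{app:stat}, are as follows.

\begin{corollary}\label{cor:stat}
Consider strong solutions driven by Wiener processes, with paths in $\cX$ and almost surely rich initial data.
\begin{enumerate}
\item[(a)] If two models violate Theorem~\ref{thm:main}(i) for both signs, then the laws of their solutions at time $T$ are mutually singular, whatever the two initial laws are.
\item[(b)] For a fixed model with $\fs=\{0\}$ and $g\neq0$, the pair $(W,u)$ on $[0,T]$ is almost surely a Borel function of $u(T,\cdot)$.
\item[(c)] Let $(x_n)$ be dense in $\R^d$, and let $U_n=u(T,x_n)+\zeta_n$ with i.i.d.\ centered integrable errors $\zeta_n$. In case (b), $\mathbb E[W(t)\mid U_1,\dots,U_n]\to W(t)$ almost surely for every $t\le T$. If instead the coefficients of the model in a finite dictionary are random, with $\fs=\{0\}$ almost surely, the same convergence holds for every bounded Borel function of the coefficients that is invariant under \eqref{eq:equiv}.
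\end{enumerate}
\end{corollary}

\begin{remark}
An unknown observation time only adds the choice of a time unit, since $(TF,\sqrt T g)$ with the path $w(T\cdot)/\sqrt T$ describes the same evolution on $[0,1]$. A transport noise $a\cdot\nabla u\circ dw$ with constant $a$ may also be added to \eqref{eq:spde}. It translates the solution, so it is invisible and does not affect the identification of the other Stratonovich terms.
\end{remark}

\subsection{Overview of the proof}

\noindent\textbf{Step 1. Extract experiments.} Limits of translates give pairs of bounded solutions of the two models with equal final values. The first solution starts from any prescribed small perturbation of a constant.

\noindent\textbf{Step 2. Differentiate the second solution.} A priori it is only bounded. We show that at positive times it is smooth in the amplitude of the perturbation, uniformly in the frequencies. This permits higher-order linearization in the sense of~\cite{KLU}, although neither initial state is observed.

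\noindent\textbf{Step 3. Compare harmonics.} The difference between the harmonics generated by the two models is a Laplace transform in time. The bound from Step 2 forces it to vanish. The models therefore agree up to a time-dependent change of the variable $u$. Gauge freedoms also occur in inverse boundary problems for reaction-diffusion equations~\cite{KLL}.

\noindent\textbf{Step 4. Determine the change of variable.} The quadratic variation of the paths shows that it is generated by $\fs$.

\section{Identifiability Analysis}\label{sec:analysis}

In Sections~\ref{sec:exp}--\ref{sec:diff}, $u$ and $\wt u$ are as in Theorem~\ref{thm:main}, and a tilde marks objects belonging to the second model. We multiply $f,g,\wt f,\wt g$ by a smooth compactly supported function of $u$. It is chosen to equal one on an open interval containing the closures of the ranges of both solutions. All flows are then global. Analytic continuation in $u$ always refers to the original functions.

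\subsection{Reduction to a family of experiments}\label{sec:exp}

Put $f_0(u)=f(u,0)$, and let $\chi_t(c)$ be the spatially constant solution with $\chi_T(c)=c$. For constant solutions \eqref{eq:DS} is an ordinary differential equation. Thus $\chi_t$ is an increasing diffeomorphism of $\R$ whose derivatives are continuous in $(t,c)$.

Write $u=\chi_t(y)$. Subtract from \eqref{eq:sol} the same expansion for the constant solution through $u(t,x)$. This shows that \eqref{eq:sol} is equivalent to $\partial_ty=\chi_t^*(F-f_0)(y)$, that is,
\begin{equation}\label{eq:y}
\partial_ty+\cA y=N(t,Jy):=\Big(\cA y-\frac{\cA\chi_t(y)}{\chi_t'(y)}\Big)+b(t,y,\nabla y),
\end{equation}
where
\[
b(t,y,q)=\frac{f(\chi_t(y),\chi_t'(y)q)-f_0(\chi_t(y))}{\chi_t'(y)} .
\]
We have $b(t,y,0)=0$. By the chain rule, each term of the parenthesis in \eqref{eq:y} contains at least two factors $\partial^\alpha y$ with $1\le|\alpha|<2m$.

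Let $c_*,r,K$ be the richness constants of $u(0)$, and set $I=\chi_0^{-1}\big((c_*-r,c_*+r)\big)$.

\begin{lemma}\label{lem:exp}
Let $c\in I$, $|\eps|\le1$, and let $\psi$ be real with $\|\psi\|_K\le r$. There are solutions $u^\eps=\chi_t(y^\eps)$ and $\wt u^\eps=\wt\chi_t(\wt y^\eps)$ of the two equations, driven by $w$ and $\wt w$, such that
\[
u^\eps(0)=\chi_0(c)+\eps\psi,\qquad y^\eps(T)=\wt y^\eps(T).
\]
Their values lie in the closures of the ranges of $u$ and $\wt u$. Each of their $x$-derivatives is bounded independently of $c,\psi,\eps$.
\end{lemma}

\begin{proof}
Choose $x_n$ with $u(0,\cdot+x_n)\to\chi_0(c)+\eps\psi$. By \eqref{eq:y}, the functions $y,\wt y$ and their time derivatives belong to $\cX$. By the Arzel\`a--Ascoli theorem, along a subsequence their translates by $x_n$ converge locally uniformly with all $x$-derivatives. The time-integrated equations, the bounds and the equality at time $T$ pass to the limit.
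\end{proof}

\subsection{Forward and backward estimates}

In the following estimates $z$ and $\partial_tz$ belong to $\cX$, and $M,S\ge0$ are constants. By scaling, the kernel of $\partial^\alpha e^{-t\cA}$ has $L^1$ norm at most $Ct^{-|\alpha|/2m}$ for $t\le T$. Duhamel's formula and the singular Gronwall inequality give
\begin{equation}\label{eq:forward}
|\partial_tz+\cA z|\le M|Jz|+S\quad\Longrightarrow\quad
\sup_{t\le T}\|z(t)\|_{C^{2m-1}}\le C_M\big(\|z(0)\|_{C^{2m-1}}+S\big).
\end{equation}
In particular, a solution is determined by its initial value and its path.

The next lemma is a uniformly local version of the classical Carleman estimate for backward parabolic problems~\cite{LM,Yamamoto}. It allows two additional terms, which will absorb the noise. See Appendix~\ref{app:carleman} for the proof. Put $\nu=1/(6m)$.

\begin{lemma}\label{lem:carleman}
For every $M$ there are $\gamma,\lambda_0,C>0$ with the following property. Let $\varphi(t)=(e^{\gamma t}-1)/(e^{\gamma T}-1)$ and $\lambda\ge\lambda_0$. If
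\begin{equation}\label{eq:ineq}
|\partial_tz+\cA z|\le M|\nabla z|+\lambda^{\frac12-\nu}|z|+\lambda^{2\nu-\frac12}|Jz|+Se^{-\lambda\varphi(t)},
\end{equation}
then for every $t$ and every unit ball $B\subset\R^d$,
\[
\|z(t)\|_{L^2(B)}\le C\lambda^{\frac{d+1}2}e^{-\lambda\varphi(t)}\big(S+\|z(0)\|_{C^m}+e^\lambda\|z(T)\|_{C^m}\big).
\]
\end{lemma}

To apply it, we remove only the fast part of the noise. For large $\Lambda$, let $\bar w$ be a mollification of $w$ at time scale $\Lambda^{3\nu-1}$. Using a H\"older exponent close to $1/2$, we get
\[
\|\bar w'\|_\infty=o(\Lambda^{\frac12-\nu}),\qquad\|\varrho\|_\infty=o(\Lambda^{2\nu-\frac12}).
\]
The terms of order $2m$ cancel in $(e^{\varrho g})^*F-F$, and this difference vanishes at $\varrho=0$. So \eqref{eq:DS} takes the form
\begin{equation}\label{eq:H}
\partial_tv+\cA v=H(t,Jv):=f(v,\nabla v)+\bar w'g(v)+\varrho H_0(\varrho,Jv)
\end{equation}
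with $H_0$ smooth. On a fixed bounded set of values of $Jv$, each derivative of $H$ in $Jv$ is $O(\Lambda^{1/2})$, and
\begin{equation}\label{eq:DH}
|DH\cdot Jz|\le M|\nabla z|+o(\Lambda^{\frac12-\nu})|z|+o(\Lambda^{2\nu-\frac12})|Jz|,
\end{equation}
with $M$ independent of $\Lambda$.

Suppose that two solutions for the same model and path agree at time $T$. Apply Lemma~\ref{lem:carleman} to the difference of their transforms $v$, with $S=0$ and $\lambda=\Lambda\to\infty$. The solutions agree for $t>0$, and at $t=0$ by continuity. We refer to this as \emph{backward uniqueness}.

For $\eps=0$ in Lemma~\ref{lem:exp}, forward and backward uniqueness give $y^0=\wt y^0=c$. In particular, $\chi_t(I)$ and $\wt\chi_t(I)$ lie where the cutoff equals one.

\subsection{Drift identification}

\subsubsection{The linear part}

\begin{proposition}\label{prop:linear}
We have $\wt p=p$.
\end{proposition}

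\begin{proof}
Fix $c\in I$ and a unit vector $\omega$. For large $s$, apply Lemma~\ref{lem:exp} with $\eps=1$ and $\psi=re^{-Ks}\cos(s\omega\cdot x)$, and drop the superscript $\eps$. By forward and backward uniqueness, $y$ and $\wt y$ are functions of $t$ and $\omega\cdot x$ with period $2\pi/s$.

Let $\bar y(t)$ be the mean of $y$. Write
\[
z=y-\bar y=\sum_{k\ne0}z_k(t)e^{iks\omega\cdot x},\qquad \|z\|^2=\sum_{k\neq0}|ks|^{4m-2}|z_k|^2 .
\]
The derivatives of $y$ are bounded uniformly in $s$. Hence $|z_k|\le C_l|ks|^{-l}$ for every $l$, and $|Jz|\le Cs^{-2m}$. Since $N=\partial_qb(t,\bar y,0)\cdot\nabla z+O(|Jz|^2)$, we obtain
\[
\partial_tz+\cA z=\partial_qb(t,\bar y,0)\cdot\nabla z+G,\qquad\Big(\sum_{k\ne0}|G_k|^2\Big)^{1/2}\le Cs^{-2m}\|z\|.
\]
The transport term changes only the phases of the $z_k$. For $|k|\ge2$ and large $s$, we have $p(ks\omega)-p(s\omega)\ge C^{-1}|ks|^{2m}$. Duhamel's formula therefore gives, for $Q=\sup_te^{tp(s\omega)}\|z(t)\|$,
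\[
Q\le\|z(0)\|+Cs^{-2m}Q\int_0^T\big(s^{2m-1}+\tau^{-1+1/2m}\big)\,d\tau .
\]
Thus $Q\le2\|z(0)\|$ for large $s$. The equation for $z_1$ then gives
\[
\big|e^{Tp(s\omega)}|z_1(T)|-|z_1(0)|\big|\le Cs^{-2m}\|z(0)\|.
\]
Since $y(0)=\chi_0^{-1}(\chi_0(c)+\psi)$, we have $|z_1(0)|\ge C^{-1}e^{-Ks}$ and $\|z(0)\|\le Cs^{2m-1}e^{-Ks}$.

The bound on $Q$ applies equally to $\wt y$, and $\|\wt z(0)\|\le C$. The two final values coincide, so
\[
C^{-1}e^{-Ks-Tp(s\omega)}\le|z_1(T)|\le Ce^{-T\wt p(s\omega)} .
\]
Hence $(\wt p-p)(s\omega)\le Cs$ for large $s$. The richness of $\wt u(0)$ gives the same bound for $p-\wt p$. As $\wt p-p$ is an even polynomial vanishing at the origin, it is zero.
\end{proof}

\subsubsection{Smooth dependence of the competing solution}

We know nothing about how $\wt y^\eps(0)$ depends on $\eps$. The next proposition shows that boundedness is enough.

\begin{proposition}\label{prop:smooth}
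Fix $c\in I$, $\tau\in(0,T)$ and $n\ge1$. For every $l$, the expansion
\[
\wt y^\eps(t)=c+\sum_{j=1}^n\eps^j\wt y_j(t)+O(|\eps|^{n+1}),\qquad\wt y_j(t)=O(1),
\]
holds in $C_b^l(\R^d)$, uniformly in $t\in[\tau,T]$ and in $\psi$ with $\|\psi\|_K\le r$. The same is true of $y^\eps$.
\end{proposition}

\begin{proof}
Let $\Delta_\delta U^\eps=U^{\eps+\delta}-U^\eps$. Differences are taken only when all arguments lie in $[-1,1]$.

\medskip\noindent\textbf{Step 1. A chain rule.} Suppose that $U^\eps$ stays in a bounded subset of a Euclidean space, that $G$ is smooth, and that $\Delta_\delta^jU=O(\rho^j)$ for $1\le j<k$ and some $\rho>0$. Then
\begin{equation}\label{eq:chain}
\Delta_\delta^kG(U)=G_1\,\Delta_\delta^kU+O(\rho^k),\qquad G_1=\int_0^1DG(U^\eps+s\Delta_\delta U^\eps)\,ds,
\end{equation}
with a constant proportional to a $C^k$ norm of $G$. Indeed, $\Delta_\delta G(U)=G_1\Delta_\delta U$. The discrete Leibniz rule writes the remainder as a sum of products $(\Delta_\delta^jG_1)(\Delta_\delta^{k-j}U)$ with $1\le j<k$ and shifted arguments. Since $G_1$ is a smooth function of $(U^\eps,U^{\eps+\delta})$, induction on $k$ gives $\Delta_\delta^jG_1=O(\rho^j)$.

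\medskip\noindent\textbf{Step 2. Forward differences.} At time zero, $\Delta_\delta^ky=O(\delta^k)$ in $C^{2m-1}$, uniformly in $\psi$. Apply \eqref{eq:chain} to $N(t,Jy^\eps)$ with $\rho=\delta$, and use \eqref{eq:forward}. By induction on $k$,
\begin{equation}\label{eq:fd}
\sup_{t\le T}\|\Delta_\delta^ky(t)\|_{C^{2m-1}}\le C_k\delta^k .
\end{equation}

\medskip\noindent\textbf{Step 3. Backward differences.} For small $\delta$, put $\Lambda=|\log\delta|$. Let $v^\eps$ be the transform of $\wt u^\eps$ that solves \eqref{eq:H} for the second model. Its $x$-derivatives are bounded independently of $\delta,\eps,\psi$. Take $M$ from \eqref{eq:DH} and the corresponding weight $\varphi$, which does not depend on $k$. We claim that for all $k\ge1$, $l\ge0$ and $\eta>0$,
\begin{equation}\label{eq:bd}
\|\Delta_\delta^kv(t)\|_{C^l}\le C_{k,l,\eta}\,\delta^{k(\varphi(t)-\eta)},\qquad0\le t\le T.
\end{equation}

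Assume this for orders below $k$, and let $z=\Delta_\delta^kv$ and $\lambda=k\Lambda$. Then $e^{-\lambda\varphi}=\delta^{k\varphi}$. Apply \eqref{eq:chain} to $H(t,Jv^\eps)$ with $\rho=\delta^{\varphi(t)-\eta}$. By \eqref{eq:DH}, for small $\delta$ the function $z$ satisfies \eqref{eq:ineq} with $S=C\Lambda^{1/2}\delta^{-k\eta}$.

Boundedness gives $\|z(0)\|_{C^m}\le C$. The final value $v^\eps(T)$ is a smooth function of $y^\eps(T)$, with bounds independent of $\delta$. So \eqref{eq:chain} and \eqref{eq:fd} give $e^\lambda\|z(T)\|_{C^m}\le C$. Lemma~\ref{lem:carleman} now yields
\[
\|z(t)\|_{L^2(B)}\le C\Lambda^{d/2+1}\delta^{k(\varphi(t)-\eta)} .
\]
For $l'$ large, interpolation gives $\|z\|_{C^l(B)}\le C\|z\|_{L^2(B)}^{1-\eta}\|z\|_{C^{l'}(B)}^\eta$, and the last factor is bounded. Since $\eta$ is arbitrary, \eqref{eq:bd} follows.

\medskip\noindent\textbf{Step 4. Conclusion.} By \eqref{eq:chain}, the bound \eqref{eq:bd} also holds for $\wt y^\eps$. For $\delta$ bounded away from zero it holds trivially. The case $k=1$ gives continuity in $\eps$ for $t\ge\tau$. Taking $\eta=\varphi(\tau)/2$ and $k$ with $k\eta\ge n+2$, we get $\Delta_\delta^k\partial^\alpha\wt y(t,x)=O(\delta^{n+2})$ for every $\alpha$.

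We use the following form of Marchaud's inequality~\cite[Chapters 2 and 6]{DL}. If $G\in C[-1,1]$ satisfies $|G|\le1$ and $|\Delta_\delta^kG|\le\delta^{n+2}$ for all $\delta$, where $k\ge n+2$, then $G\in C^{n+1}[-1,1]$ with norm at most $C_k$. Taylor's formula gives the expansion. The statement for $y^\eps$ is the special case $\wt u=u$.
\end{proof}

The coefficients $\wt y_j$ are uniform limits of difference quotients, so they and their $x$-derivatives are continuous. Insert the expansion in the time-integrated form of \eqref{eq:y}. This shows that for $t>0$ they are classical solutions of the equations obtained by matching powers of $\eps$.

\subsubsection{The nonlinear part}

For $G\in C[0,T]$, put $LG(R)=\int_0^Te^{tR}G(t)\,dt$. Call a function of $R$ \emph{subexponential} if it is $O(e^{\eta R})$ as $R\to\infty$, for every $\eta>0$. Mikusi\'nski's theorem on bounded moments~\cite[Section VI.5]{Yosida} states that $G=0$ if $LG$ is bounded on the positive integers. Applying it to $G(\eta+\cdot)$ on $[0,T-\eta]$, we obtain
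\begin{equation}\label{eq:laplace}
LG\text{ is subexponential}\quad\Longrightarrow\quad G=0.
\end{equation}

\begin{proposition}\label{prop:conj}
Let $\Phi_t=\wt\chi_t\circ\chi_t^{-1}$ on $I_t=\chi_t(I)$. There are $a_t\in\R^d$ such that
\begin{equation}\label{eq:conj}
\Phi_t^*(\wt F-\wt f_0)=F-f_0+a_t\cdot\nabla u
\end{equation}
for all $t\in[0,T]$, all $u\in I_t$ and all values of the derivatives of $u$. If $m\ge2$, then $\Phi_t$ is affine.
\end{proposition}

\begin{proof}
Identity \eqref{eq:conj} is equivalent to $\wt N-N=a_t\cdot\nabla y$ for $y\in I$.

\medskip\noindent\textbf{Step 1. The first nonzero Taylor term.} Fix $c\in I$, and put $\beta_t=\partial_qb(t,c,0)$ and
\[
E(t,Jy)=\wt N-N-(\wt\beta_t-\beta_t)\cdot\nabla y .
\]
Suppose that, for all $t$, the Taylor terms of $E$ at the constant $c$ vanish in all degrees below $n$. This is true for $n=2$. Let $E_n(t)$ be the symmetric $n$-linear form of the term of degree $n$. On the exponentials $e^{i\xi_j\cdot x}$ it takes the value $E_n(t;\xi_1,\dots,\xi_n)e^{i\xi\cdot x}$, where the symbol is a polynomial in the $\xi_j$. Here and below,
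\[
\xi=\xi_1+\dots+\xi_n,\qquad R=p(\xi)-\sum_{j=1}^np(\xi_j).
\]

The function $\widehat y^\eps(t,x)=\wt y^\eps\big(t,x+\int_t^T(\wt\beta-\beta)\big)$ solves \eqref{eq:y} with $N+E$ in place of $N$. It equals $y^\eps$ at time $T$. Inductively for $j<n$, the difference $\widehat y_j-y_j$ solves $\partial_tz+\cA z=\beta_t\cdot\nabla z$ with zero final value. It vanishes by Lemma~\ref{lem:carleman}, applied on each interval $[\tau,T]$. Consequently $z=\widehat y_n-y_n$ satisfies
\[
\partial_tz+\cA z-\beta_t\cdot\nabla z=E_n(t)(y_1,\dots,y_1),\qquad z(T)=0.
\]
By \eqref{eq:forward}, $y_1(t,x)=\chi_0'(c)^{-1}(e^{-t\cA}\psi)\big(x+\int_0^t\beta\big)$. Solving mode by mode and using Lemma~\ref{lem:carleman} for uniqueness, we find
\[
z\Big(t,x-\int_0^t\beta\Big)=-\chi_0'(c)^{-n}\sum_{\xi_1,\dots,\xi_n}\psi_{\xi_1}\cdots\psi_{\xi_n}\,e^{i\xi\cdot x-tp(\xi)}\int_t^Te^{sR}E_n(s;\xi_1,\dots,\xi_n)\,ds .
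\]

For fixed $t>0$, this is a homogeneous polynomial in $\psi$. By Proposition~\ref{prop:smooth}, it is bounded on the real ball $\|\psi\|_K\le r$. Polarizing, and splitting each exponential into a cosine and a sine, gives
\[
\Big|\int_t^Te^{sR}E_n(s;\xi_1,\dots,\xi_n)\,ds\Big|\le C_t\exp\Big(tp(\xi)+K\sum_j|\xi_j|\Big).
\]
The integral over $[0,t]$ is bounded by $e^{t|R|}$ times a polynomial. Since $t>0$ is arbitrary,
\begin{equation}\label{eq:key}
\Big|\int_0^Te^{sR}E_n(s;\xi_1,\dots,\xi_n)\,ds\Big|\le C_\eta\exp\Big(\eta\sum_j|\xi_j|^{2m}\Big)\qquad\text{for every }\eta>0.
\end{equation}

\medskip\noindent\textbf{Step 2. Degree two.} Put $\Gamma=\chi_t''/\chi_t'$. If $m=1$, the parenthesis in \eqref{eq:y} equals $\Gamma(t,y)p(\nabla y)$. In that case set $\Gamma_0=0$ and $b_0=\wt b-b+(\wt\Gamma-\Gamma)p(q)$. If $m\ge2$, set $\Gamma_0=\wt\Gamma-\Gamma$ and $b_0=\wt b-b$.

For $y=c+z$, the quadratic part of the parenthesis is $\Gamma(t,c)\big(z\cA z-\frac12\cA(z^2)\big)$. So in both cases
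\[
2E_2(t;\xi_1,\xi_2)=-\Gamma_0R+i\,\partial_y\partial_qb_0\cdot(\xi_1+\xi_2)-\partial_q^2b_0(\xi_1,\xi_2),
\]
with real coefficients evaluated at $y=c$, $q=0$.

Fix a unit vector $\omega$ and $j\in\{1,2\}$. Every large value of $R$ is attained at $(\xi_1,\xi_2)=(s_j\omega,js_j\omega)$ for some $s_j=s_j(R)>0$ with
\[
R\sim k_jp_{2m}(\omega)s_j^{2m},\qquad k_j=(j+1)^{2m}-j^{2m}-1 .
\]
By \eqref{eq:key}, the function
\[
-R\,L\Gamma_0+i(j+1)s_j\,L(\partial_y\partial_qb_0\cdot\omega)-js_j^2\,L\big(\partial_q^2b_0(\omega,\omega)\big)
\]
is subexponential. Its imaginary part and \eqref{eq:laplace} give $\partial_y\partial_qb_0=0$. For $m=1$, the real part gives $\partial_q^2b_0=0$.

For $m\ge2$ we have $k_2-2^mk_1=9^m-8^m-(2^m-1)^2>0$. Thus $2s_2^2/s_1^2$ tends to a limit different from $1$. Subtracting the real parts for $j=1,2$ gives $\partial_q^2b_0=0$, and then $\Gamma_0=0$.

These conclusions hold for all $t$ and all $c\in I$. When $m\ge2$, the identity $\wt\Gamma=\Gamma$ says that $\wt\chi_t$ is an affine function of $\chi_t$ on $I$. The parentheses in \eqref{eq:y} for the two models then coincide. For every $m$ we conclude that $\wt N-N=b_0(t,y,\nabla y)$ for $y\in I$, and that $a_t=\partial_qb_0(t,y,0)$ does not depend on $y\in I$.

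\medskip\noindent\textbf{Step 3. Higher degrees.} Let $n\ge3$, and suppose that $\partial_q^kb_0(t,y,0)=0$ on $[0,T]\times I$ for $2\le k<n$. Then Step 1 applies at each $c\in I$, with
\[
E_n(t;s\omega,\dots,s\omega)=\frac{(is)^n}{n!}\,\partial_q^nb_0(t,c,0)(\omega,\dots,\omega),\qquad R\sim(n^{2m}-n)p_{2m}(\omega)s^{2m}.
\]
By \eqref{eq:key} and \eqref{eq:laplace}, $\partial_q^nb_0(t,c,0)=0$. Since $b_0$ is analytic in $q$, induction gives $b_0=a_t\cdot q$.
\end{proof}

\subsection{Diffusion and path identification}\label{sec:diff}

If $m\ge2$, put $Y(u)=u$. If $m=1$, let $Y$ be a Cole--Hopf coordinate, defined by
\[
Y''=\theta Y',\qquad Y'>0,\qquad\theta(u)=\frac{\Delta_qf(u,0)}{\Delta p}.
\]

\begin{lemma}\label{lem:affine}
In the coordinate $Y$, every $\Phi_t$ is an affine map and every $h\in\fs$ is an affine function.
\end{lemma}

\begin{proof}
Let $m\ge2$. The first claim is part of Proposition~\ref{prop:conj}. In $[h,F]$, derivatives of order at least two occur only in $h'(u)\cA u-\cA h(u)$. The quadratic part of this expression at a constant $c$ has symbol $-\frac12h''(c)R$, and $R$ has degree $2m-1\ge3$ in $\xi_1$. So \eqref{eq:s} forces $h''=0$.

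Let $m=1$. Then
\[
\Phi^*F=-\cA u+\frac{\Phi''}{\Phi'}\,p(\nabla u)+\frac{f(\Phi,\Phi'\nabla u)}{\Phi'},
\]
so $\Phi^*$ replaces $\theta$ by $\Phi''/\Phi'+\Phi'\,\theta\circ\Phi=(Y\circ\Phi)''/(Y\circ\Phi)'$. Since $\Phi_T=\id$, \eqref{eq:conj} and analyticity give $\wt\theta=\theta$. For general $t$, \eqref{eq:conj} then gives $(Y\circ\Phi_t)''/(Y\circ\Phi_t)'=Y''/Y'$. Thus $Y\circ\Phi_t$ is an affine function of $Y$. In the same way, \eqref{eq:s} gives $h''+(\theta h)'=0$, whose solutions are spanned by $1/Y'$ and $Y/Y'$.
\end{proof}

Solutions, brackets and the space $\cT$ are compatible with changes of the variable $u$. From now on we work in the coordinate $Y$ and again call it $u$. All functions are then analytic on the interval $Y(\R)$.

Any linear space $\fb$ of affine functions satisfies $[\fb,\fb]\subset\fb$. The increasing maps in $\id+\fb$ form a group with Lie algebra $\fb$. Fix $t_0\in[0,T]$, extend the affine maps $\Phi_t$ to $\R$, and define
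\[
\Psi_t=\Phi_{t_0}^{-1}\circ\Phi_t,\qquad\fb=\bigcap_{\tau>0}\operatorname{span}\{\Psi_t-\id:|t-t_0|<\tau\}.
\]
The intersection is attained for all small $\tau$. We take $t$ close to $t_0$, and $u$ in a small interval $U$ whose closure lies in $I_{t_0}$. By analyticity, shrinking $U$ loses no information. The next lemma is the usual argument for closed subgroups of Lie groups; see Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:stab}
Let $\cE$ be a finite-dimensional space of analytic differential operators with $[\fb,\cE]\subset\cE$. If $Z$ is analytic and $\Psi_t^*Z-Z\in\cE$ for all $t$ near $t_0$, then $[\fb,Z]\subset\cE$.
\end{lemma}

Put $g_t=\Phi_t^*\wt g$, $F_t=\Phi_t^*\wt F$ and $k_t=\Phi_t^*\wt f_0-f_0$. By \eqref{eq:conj},
\begin{equation}\label{eq:Ft}
F_t=F+k_t+a_t\cdot\nabla u .
\end{equation}

\begin{proposition}\label{prop:gauge}
We have $\fb\subset\fs$. There is a sign $\sigma$ such that $g_t-\sigma g\in\fb$ and $k_t\in\fb+\R g$ for $t$ near $t_0$. If $g\notin\fb$, then $V=\sigma\wt w-w$ is $C^1$ near $t_0$, and $k_t+V'(t)g\in\fb$.
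\end{proposition}

\begin{proof}
Write $w_{ts}=w(s)-w(t)$, and similarly for other paths. For constant solutions, \eqref{eq:sol} reads
\[
\chi_s\circ\chi_t^{-1}=e^{w_{ts}g}+(s-t)f_0+o(|s-t|).
\]
By \eqref{eq:DS}, this holds uniformly on compact sets. Insert this expansion and its counterpart for the second model in $\Phi_s\circ\chi_s\circ\chi_t^{-1}=\wt\chi_s\circ\wt\chi_t^{-1}\circ\Phi_t$. Uniformly on $U$, we get
\begin{equation}\label{eq:G}
\Phi_t^{-1}\circ\Phi_s=e^{\wt w_{ts}g_t}\circ e^{-w_{ts}g}+(s-t)k_t+o(|s-t|).
\end{equation}
The left-hand side belongs to $\id+\fb$. Below, $\ell$ ranges over the finite linear combinations of point evaluations on $U$ that annihilate $\fb$. Their common kernel is $\fb$.

\medskip\noindent\textbf{Step 1. The diffusion.} Both paths are H\"older continuous of order $2/5$, so \eqref{eq:G} gives
\[
\ell(g_t)\,\wt w_{ts}=\ell(g)\,w_{ts}+O(|s-t|^{4/5}).
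\]
Square this identity and sum over the dyadic intervals contained in a given time interval. Each error is $O(|s-t|^{6/5})$, so the total error tends to zero. Both quadratic variations equal $t$, hence $\int\ell(g_t)^2dt=\int\ell(g)^2dt$ on every such interval.

It follows that $\ell(g_t-g)\,\ell(g_t+g)=0$ for all $t$ and $\ell$. A vector space is not a union of two proper subspaces. So for each $t$, either $g_t-g\in\fb$ or $g_t+g\in\fb$. The two corresponding sets of times are closed. They coincide if $g\in\fb$ and are disjoint otherwise. Therefore one sign works for all $t$ near $t_0$. Replacing $(\wt g,\wt w)$ by its negative if necessary, we take $\sigma=1$.

Now $\Psi_t^*g_{t_0}-g_{t_0}=g_t-g_{t_0}\in\fb$. Lemma~\ref{lem:stab} gives $[\fb,g_{t_0}]\subset\fb$. Hence $[\fb,g]\subset\fb$ and $[\fb,g_t]\subset\fb$.

\medskip\noindent\textbf{Step 2. The path.} The maps $\Theta_\tau=e^{\tau g_t}\circ e^{-\tau g}$ form the flow of the $\tau$-dependent vector field $(e^{-\tau g_t})^*(g_t-g)$. This field lies in $\fb$ by Step 1. Thus $\Theta_\tau\in\id+\fb$ for small $\tau$. Compose \eqref{eq:G} on the left with the inverse of $\Theta_{\wt w_{ts}}$, an affine map of slope $1+o(1)$. This gives
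\begin{equation}\label{eq:V}
e^{V_{ts}g}-\id+(s-t)k_t\in\fb+o(|s-t|).
\end{equation}
If $g\in\fb$, then $e^{V_{ts}g}-\id\in\fb$, and so $k_t\in\fb$. Otherwise choose $\ell$ with $\ell(g)=1$. Then
\[
V_{ts}\,(1+o(1))=-(s-t)\big(\ell(k_t)+o(1)\big).
\]
So $V'(t)=-\ell(k_t)$, which is continuous. Dividing \eqref{eq:V} by $s-t$ gives $k_t+V'(t)g\in\fb$.

\medskip\noindent\textbf{Step 3. The drift.} Let $\cE=\fb+\R g+\cT$. By Step 1, $[\fb,\cE]\subset\cE$. By Step 2 and \eqref{eq:Ft}, $F_t-F\in\cE$. Hence $\Psi_t^*F_{t_0}-F_{t_0}\in\cE$. Lemma~\ref{lem:stab} gives $[\fb,F_{t_0}]\subset\cE$, and therefore $[\fb,F]\subset\cE$. By analytic continuation $\fb$ satisfies \eqref{eq:s}, so $\fb\subset\fs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=t_0=T$, where $\Phi_T=\id$. Proposition~\ref{prop:gauge}, \eqref{eq:Ft} and analytic continuation give (i).

Suppose that $g\notin\fs$. Then $g\notin\fb$ for every $t_0$, and the sign is uniquely determined by $g_t-\sigma g\in\fs$. It is locally constant, hence constant on $[0,T]$. This gives (ii).

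Suppose that $\fs=\{0\}$. Then $\fb=\{0\}$ for every $t_0$. So $\Phi_t$ is locally constant in $t$ and equals $\Phi_T=\id$. By (i), $\wt g=\sigma g$ and $\wt F=F+\kappa g+a\cdot\nabla u$, so $k_t=\kappa g$. If $g\ne0$, Proposition~\ref{prop:gauge} gives $V'=-\kappa$, that is, $\wt w(t)=\sigma(w(t)-\kappa t)$. Whether or not $g=0$, the function $u(t,x+(t-T)a)$ solves the second equation and has the same final value as $\wt u$. Backward uniqueness proves (iii).
\end{proof}

\subsection{Sharpness of the equivalence class}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We work in the coordinate $Y$, on a neighborhood of the closure of the range of $u$. Put $\wt F=F+h_1$ and $\wt g=g+h_2$. Every $\Phi\in\id+\fs$ close to the identity equals $e^h$ for a small $h\in\fs$. Integrating \eqref{eq:s} along this flow gives
\[
\Phi^*\wt g=g+B(\Phi),\qquad\Phi^*\wt F=F+A(\Phi)+\kappa(\Phi)g+a(\Phi)\cdot\nabla u,
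\]
with $A,B\in\fs$. We set $\kappa=0$ if $g\in\fs$, which makes the decomposition unique. The coefficients $A,B,\kappa,a$ are smooth in $(\Phi,h_1,h_2)$ and vanish at $(\id,0,0)$.

In the finite-dimensional affine space $\id+\fs$, consider the equation
\begin{equation}\label{eq:Phi}
d\Phi_t=\Phi_t'\,(A-\kappa B)\,dt+\Phi_t'\,B\circ dw,\qquad\Phi_T=\id,
\end{equation}
where $\Phi_t'$ is the slope of $\Phi_t$. The Doss--Sussmann transformation turns it into an ordinary differential equation. For $h_1=h_2=0$ its solution is constant. For small $h_1,h_2$ it therefore has a solution on $[0,T]$ that stays close to the identity. Define
\[
\wt u(t,x)=\Phi_t\Big(u\Big(t,x-\int_t^Ta(\Phi_s)\,ds\Big)\Big),\qquad\wt w(t)=w(t)-\int_0^t\kappa(\Phi_s)\,ds .
\]
The path $\wt w$ is admissible, and $\wt u(T)=u(T)$.

The evaluation map $(\Phi,u)\mapsto\Phi(u)$ sends the vector field $(\Phi'B,g)$ to $\wt g$, so it intertwines their flows. In the expansion \eqref{eq:sol} for $\wt u$ with the path $w$, the terms of order $s-t$ add up to
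\[
\Phi'\,(A-\kappa B+F+a\cdot\nabla u)=\wt F(\wt u)-\kappa\,\wt g(\wt u).
\]
Thus $\wt u$ solves the model $(\wt F,\wt g)$ with the path $\wt w$.

To check richness, return to the original coordinate, in which $\Phi_0$ is an analytic diffeomorphism. The norm $\|\cdot\|_K$ is submultiplicative. So if $\|\psi\|_K$ is small, the power series of $\Phi_0^{-1}$ shows that $\Phi_0^{-1}(\Phi_0(c_*)+\psi)-c_*$ is a uniform limit of trigonometric polynomials of norm at most $2r$. Hence $\Phi_0(c_*)+\psi$ is a limit of translates of $\wt u(0)$.

Finally, let $h_1\neq0$ and $h_2=0$. Then $A(\id)=h_1$ and $B(\id)=0$, so the identity does not solve \eqref{eq:Phi}. Choose $t$ with $\Phi_t\ne\id$. By richness and backward uniqueness, $u(t,\cdot)$ is not constant. The map $\Phi_t$ is affine in $Y$, so it cannot fix both $\inf u(t,\cdot)$ and $\sup u(t,\cdot)$. Therefore $\wt u(t,\cdot)$ is not a translate of $u(t,\cdot)$.
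\end{proof}

\section{Examples}\label{sec:examples}

In these examples $m\ge2$ or $\Delta_qf(u,0)=0$. Thus $\fs$ consists of functions $h=\alpha+\beta u$, and $[h,\cA u]=0$ for all of them.

\medskip\noindent\textbf{Nonlinear noise.} If $g$ is a polynomial of degree at least two, then $\fs=\{0\}$ for every such drift. Indeed, $[h,g]$ has the same degree as $g$ when $\beta\neq0$, so $\fs$ contains only constants. Moreover, $[1,g]=g'$ is not constant.

\medskip\noindent\textbf{Allen--Cahn, Nagumo and Swift--Hohenberg equations.} If $f=f(u)$ is a polynomial of degree at least three and $g$ is any polynomial, then $\fs=\{0\}$. Only the case of affine $g$ remains to be checked. In that case \eqref{eq:s} requires $hf'-h'f$ to be affine, which forces $h=0$.

\medskip\noindent\textbf{Burgers equation.} The It\^o equation $du=(3uu_x+0.5u_{xx})\,dt+(5+2u)\,dW$ is a test case in~\cite{CuiHe}. Its Stratonovich drift is $F=0.5u_{xx}+3uu_x-(5+2u)$. Since $[h,uu_x]=hu_x$, we need $\beta=0$. Also $[1,F]=3u_x-2$ and $[1,g]=2$. So $\fs$ is the space of constants, which reflects Galilean invariance. One snapshot determines the coefficients $0.5$ and $3$, the coefficient $2$ up to sign, and $W$ up to that sign and a $C^1$ function. By Theorem~\ref{thm:converse}, it does not determine the coefficient $5$.

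\medskip\noindent\textbf{Fisher--KPP equation.} For $F=\Delta u+u-u^2$ we have $[h,F]=\alpha-2\alpha u-\beta u^2$. Additive noise $g=1$ gives $\fs=\{0\}$. Multiplicative noise $g=u$ gives the constants. So the same drift is identifiable under one noise structure and not under the other.

\medskip\noindent\textbf{Linear equations.} If $f$ and $g$ are affine, then $\fs$ contains all affine functions. The snapshot determines $\cA$, but no other coefficient. For a single snapshot, the linear case is the least identifiable one.

\section{Conclusion}\label{sec:conclusion}

We characterized when one snapshot of one sample path identifies a semilinear parabolic SPDE together with its noise and its initial state. Apart from the changes \eqref{eq:equiv}, the only obstruction is the hidden symmetry algebra. When it vanishes, neither an ensemble of paths nor a second observation time is needed for uniqueness.

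The result has limitations. It gives no convergence rate, and the Laplace inversion suggests that reconstruction is severely ill-conditioned. The unbounded domain is essential to Lemma~\ref{lem:exp}, so we make no claim for a fixed torus. Dispersive equations, quasilinear equations and several independent Wiener processes are also not covered.

\appendix
\section{Auxiliary Proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:carleman}}\label{app:carleman}

\begin{proof}
Let $x_0$ be the center of $B$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\rho(x)=\exp(-\langle(x-x_0)/\lambda\rangle)$. Then
\[
|\partial^\alpha\rho|\le C\lambda^{-|\alpha|}\rho,\qquad\|\rho\|_{L^2}^2=C\lambda^d,\qquad|[\cA,\rho]z|\le C\lambda^{-1}\rho|Jz|.
\]
For large $\lambda$ we also have $\rho|Jz|\le2|J(\rho z)|$.

Set $Z=e^{\lambda\varphi}\rho z$ and $\mu=\lambda\varphi'$, so that $\mu'=\gamma\mu$. Below, $\|\cdot\|$ is the norm of $L^2(\R^d)$. By \eqref{eq:ineq} and Plancherel's theorem,
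\begin{equation}\label{eq:c1}
\|\partial_tZ+(\cA-\mu)Z\|^2\le C_0\int Q(\xi)|\widehat Z|^2d\xi+C\lambda^dS^2,
\end{equation}
where $C_0$ does not depend on $\gamma$ and
\[
Q(\xi)=M^2|\xi|^2+\lambda^{1-2\nu}+\lambda^{4\nu-1}\langle\xi\rangle^{4m-2}.
\]
Since $\cA$ is symmetric, expanding the square gives
\begin{equation}\label{eq:c2}
\int_0^T\|\partial_tZ+(\cA-\mu)Z\|^2dt=\int_0^T\Big(\|\partial_tZ\|^2+\|(\cA-\mu)Z\|^2+\gamma\mu\|Z\|^2\Big)dt+\big((\cA-\mu)Z,Z\big)\Big|_0^T .
\end{equation}

We claim that, if $\gamma$ is large and then $\lambda$ is large,
\begin{equation}\label{eq:c3}
2C_0Q(\xi)\le(p(\xi)-\mu)^2+\gamma\mu\qquad\text{for all }t\text{ and }\xi .
\end{equation}
For fixed $\gamma$, $\mu$ is comparable to $\lambda$. Choose $C_1$, depending only on $p$, such that $p(\xi)-\mu\ge C_1^{-1}\langle\xi\rangle^{2m}$ whenever $\mu\ge1$ and $\langle\xi\rangle^{2m}\ge C_1\mu$. In this region $Q=o(\langle\xi\rangle^{4m})$ uniformly as $\lambda\to\infty$, so \eqref{eq:c3} holds. In the complementary region, the identity $4\nu-1+(2-1/m)=1-2\nu$ gives
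\[
Q\le M^2C_1\mu+O_\gamma(\lambda^{1-2\nu}).
\]
There it suffices to take $\gamma=2C_0C_1M^2+1$.

The boundary term in \eqref{eq:c2} is at most $C\lambda^{d+1}\big(\|z(0)\|_{C^m}^2+e^{2\lambda}\|z(T)\|_{C^m}^2\big)$ in absolute value. Combining \eqref{eq:c1}--\eqref{eq:c3}, we obtain
\[
\int_0^T\big(\|\partial_tZ\|^2+\|Z\|^2\big)dt\le C\lambda^{d+1}\big(S+\|z(0)\|_{C^m}+e^\lambda\|z(T)\|_{C^m}\big)^2 .
\]
The left-hand side controls $\sup_t\|Z(t)\|^2$, and $\rho$ is bounded below on $B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\begin{proof}
Let $\fb_1=\{h\in\fb:[h,Z]\in\cE\}$, and choose a complement $\fb_2$ of $\fb_1$ in $\fb$. By the inverse function theorem, $\Psi_t=e^{h_1}\circ e^{h_2}$ with $h_i\in\fb_i$ tending to zero as $t\to t_0$. The space $\cE$ is invariant under $(e^h)^*$ for small $h\in\fb$. Hence
\[
(e^{h_1})^*Z-Z=\int_0^1(e^{\tau h_1})^*[h_1,Z]\,d\tau\in\cE .
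\]
Since $\Psi_t^*=(e^{h_2})^*(e^{h_1})^*$, the hypothesis gives $(e^{h_2})^*Z-Z\in\cE$.

Measure operators in the supremum norm over a small closed ball of values of $u$ and its derivatives. In this norm,
\[
(e^{h_2})^*Z-Z=[h_2,Z]+O(|h_2|^2).
\]
The linear map $h_2\mapsto[h_2,Z]$ is injective modulo $\cE$ on the finite-dimensional space $\fb_2$. Thus $|h_2|\le C|h_2|^2$, and $h_2=0$ for $t$ near $t_0$. So $\Psi_t-\id\in\fb_1$ for all such $t$. The definition of $\fb$ gives $\fb_1=\fb$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stat}}\label{app:stat}

\begin{proof}
(a) If the two laws were not mutually singular, they could be coupled so that the snapshots agree with positive probability. Extend this coupling to the solutions and paths by regular conditional distributions. Theorem~\ref{thm:main}(i) gives a contradiction.

(b) Take two copies of $(W,u)$ that are conditionally independent given a common value of $u(T,\cdot)$. They are related by \eqref{eq:equiv}. The model is the same and $g\ne0$, so $\sigma=1$, $\kappa=0$ and $a=0$. The copies coincide almost surely, so the conditional law is a point mass.

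(c) For each rational $x$, average the $U_n$ along a subsequence with $x_n\to x$. By continuity and the strong law of large numbers, the averages converge to $u(T,x)$. Thus the sequence $(U_n)$ almost surely determines the snapshot. The first assertion follows from (b) and the martingale convergence theorem. For random coefficients, include them in the two copies in (b). A function invariant under \eqref{eq:equiv} takes the same value on both copies, so it is almost surely a function of the snapshot. Martingale convergence applies again.
\end{proof}

\end{document}
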